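# A short convergence proof of relaxed inertial algorithms for solving split equality feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence theorems of Li, Kao and Che for two relaxed inertial algorithms. The setting is theirs: a solvable split equality feasibility problem in Hilbert spaces, whose constraints are level sets of convex functions with subgradients that exist everywhere and are bounded on bounded sets. We assume that the inertial terms are summable, that the stepsizes and relaxation parameters stay away from zero, and that the stepsizes do not exceed a fixed fraction of the usual self-adaptive bound. These conditions include all the parameter choices of the original theorems. The proof rests on one inequality and needs no auxiliary lemma on sequences or operators.

**Keywords:** Split equality feasibility problem, relaxed inertial algorithm, weak convergence, summable perturbation.

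**2010 MSC:** 47H09, 65K05, 47J25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split equality feasibility problem (SEFP) asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

When $B=I$, it is the split feasibility problem of Censor and Elfving [5].

Moudafi [15] treated (1.1) by an alternating method, while Byrne and Moudafi [3] studied the simultaneous iteration

$$\begin{cases}x^{k+1}=P_C\big(x^k-\gamma_kA^*(Ax^k-By^k)\big),\\ y^{k+1}=P_Q\big(y^k+\gamma_kB^*(Ax^k-By^k)\big).\end{cases}$$

Methods of this kind have been refined in three ways. Following Fukushima [11], Yang [17] replaced level sets by halfspaces containing them. López et al. [13] and Dong, He and Zhao [10] used stepsizes that do not involve operator norms. Dang, Sun and Xu [8] added inertial terms, in the spirit of Alvarez and Attouch [1].

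Li, Kao and Che [12] combined these refinements in two algorithms for (1.1). Their main result, [12, Theorem 3.2], is the weak convergence of the first algorithm. Its proof runs through thirty numbered formulas, uses a lemma of Maingé [14] on second-order recursive inequalities, and refers the case without inertia to [3]. The proof for the second algorithm, [12, Theorem 3.4], is omitted there. We know of no other proof of these two theorems.

Several general theories are closely related. Combettes [6] analyzed summable errors through quasi-Fejér monotonicity. Dong, Gibali, Jiang and Tang [9, Section 4.2] obtained inertial extragradient methods by regarding inertia as such an error. Cegielski, Reich and Zalas [4] studied CQ-type methods through products of strongly quasi-nonexpansive, weakly regular operators. Cortild and Peypouquet [7, Theorem 2.1] treated perturbed inertial iterations of asymptotically demiclosed families of operators. A proof along these lines needs both an abstract convergence theorem and a verification of its hypotheses.

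Here we prove both theorems of [12] directly, under the same assumptions on the problem and weaker assumptions on the parameters. Two choices keep the argument short. First, the inertial term is never expanded inside a square. It is bounded by the triangle inequality, so only a monotone sequence of real numbers remains. Second, we keep the length of the projection step in the basic estimate, which removes the separate proof of asymptotic regularity in [12]. We need no recursion lemma, no theory of operator classes, and no theorem on weak lower semicontinuity.

The individual devices are known. The product space formulation goes back to [3], the treatment of inertia follows [6, 9], the use of bounded subgradients follows [11, 17], and the final uniqueness argument is Opial's [16]. Our contribution is the short proof assembled from them, with each step written out.

Section 2 lists the elementary facts that we use. Section 3 contains the algorithms, the theorems and their proofs. Section 4 tests the remaining parameter conditions on explicit examples.

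## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $\rightharpoonup$ denote weak convergence. The facts below can be found in [2].

The metric projection $P_D$ onto a nonempty closed convex set $D\subset H$ satisfies $\langle t-P_Dt,\,p-P_Dt\rangle\le0$ for $t\in H$ and $p\in D$. Equivalently,

$$\|P_Dt-p\|^2+\|P_Dt-t\|^2\le\|t-p\|^2,\qquad t\in H,\ p\in D. \tag{2.1}$$

The projection onto a product of two such sets is computed componentwise.

Every bounded sequence in $H$ has a weak cluster point, that is, the weak limit of a subsequence. Hence a bounded sequence with only one weak cluster point converges weakly to it. Bounded linear operators preserve weak convergence.

**Definition 2.1.** A vector $\xi\in H$ is a subgradient of a convex function $f:H\to\mathbb R$ at $x$, written $\xi\in\partial f(x)$, if

$$f(x')\ge f(x)+\langle\xi,x'-x\rangle\qquad\text{for all }x'\in H.$$

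## 3. Main results

We keep the standing assumptions of [12]. The constraint sets are

$$C=\{x\in H_1\mid c(x)\le0\},\qquad Q=\{y\in H_2\mid q(y)\le0\}, \tag{3.1}$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex. Both functions have a subgradient at every point, and their subgradients are bounded on bounded sets. The solution set

$$\Gamma=\{(x,y)\in C\times Q\mid Ax=By\}$$

is nonempty.

Given $x^k$ and $y^k$, choose $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(y^k)$, and put

$$C_k=\{x\in H_1\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\}, \tag{3.2}$$

$$Q_k=\{y\in H_2\mid q(y^k)+\langle\eta^k,y-y^k\rangle\le0\}. \tag{3.3}$$

These sets are closed and convex, and Definition 2.1 gives $C\subset C_k$ and $Q\subset Q_k$.

The first algorithm of [12] is the following.

**Algorithm 3.1.**

*Initialization:* Choose any $x^0,x^1\in H_1$ and $y^0,y^1\in H_2$.

*Iterative step:* For $k\ge1$, choose $\theta_k\ge0$ and $\gamma_k>0$, and compute

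$$\begin{cases}u^k=x^k+\theta_k(x^k-x^{k-1}),\\ v^k=y^k+\theta_k(y^k-y^{k-1}),\\ x^{k+1}=P_{C_k}\big(u^k-\gamma_kA^*(Au^k-Bv^k)\big),\\ y^{k+1}=P_{Q_k}\big(v^k+\gamma_kB^*(Au^k-Bv^k)\big).\end{cases} \tag{3.4}$$

Write $a_k=\|x^k-x^{k-1}\|$ and $b_k=\|y^k-y^{k-1}\|$.

**Theorem 3.2.** *Under the standing assumptions, suppose that*

$$\sum_{k=1}^\infty\theta_k(a_k+b_k)<\infty \tag{3.5}$$

*and that, for some $\epsilon>0$, some $\sigma\in(0,1)$ and all $k\ge1$,*

$$\gamma_k\ge\epsilon,\qquad \gamma_k\big(\|A^*(Au^k-Bv^k)\|^2+\|B^*(Au^k-Bv^k)\|^2\big)\le2(1-\sigma)\|Au^k-Bv^k\|^2. \tag{3.6}$$

*Then the sequence $\{(x^k,y^k)\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$.*

*In particular, this holds for the parameters of [12, Theorem 3.2], namely*

$$\begin{gathered}0\le\theta_k\le\min\Big\{\theta,\ \frac1{k^2\max\{a_k,a_k^2,b_k,b_k^2\}}\Big\},\\ \epsilon<\gamma_k<\min\Big\{\delta,\ \frac{2(1-\sigma)\|Au^k-Bv^k\|^2}{\|A^*(Au^k-Bv^k)\|^2+\|B^*(Au^k-Bv^k)\|^2}\Big\},\end{gathered} \tag{3.7}$$

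*where $\theta\in[0,1)$, $\delta>\epsilon$, and a fraction with zero denominator imposes no restriction.*

*Proof.* Rule (3.7) gives $\theta_k(a_k+b_k)\le2/k^2$ and (3.6), so it suffices to prove the first assertion.

On the Hilbert space $H_1\times H_2$, define $G(x,y)=Ax-By$, so that $G^*h=(A^*h,-B^*h)$. Put

$$z^k=(x^k,y^k),\qquad w^k=(u^k,v^k),\qquad t^k=w^k-\gamma_kG^*Gw^k,\qquad s^k=P_{C_k\times Q_k}t^k.$$

Then $z^{k+1}=s^k$. By (3.5), the numbers $e_k=\|w^k-z^k\|$ are summable. By (3.6),

$$\|t^k-w^k\|^2\le2(1-\sigma)\gamma_k\|Gw^k\|^2. \tag{3.8}$$

Fix $p\in\Gamma$. Since $p\in C_k\times Q_k$ and $Gp=0$, inequalities (2.1) and (3.8) give

$$\begin{aligned}\|s^k-p\|^2+\|s^k-t^k\|^2\le\|t^k-p\|^2&=\|w^k-p\|^2-2\gamma_k\|Gw^k\|^2+\|t^k-w^k\|^2\\&\le\|w^k-p\|^2-2\sigma\gamma_k\|Gw^k\|^2.\end{aligned} \tag{3.9}$$

Set $d_k=\|z^k-p\|$ and $r_k=\|s^k-t^k\|^2+2\sigma\gamma_k\|Gw^k\|^2$. As $\|w^k-p\|\le d_k+e_k$, we obtain

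$$d_{k+1}^2+r_k\le(d_k+e_k)^2. \tag{3.10}$$

In particular $d_{k+1}\le d_k+e_k$, so the nonnegative sequence $d_k+\sum_{j\ge k}e_j$ is nonincreasing. Hence $\|z^k-p\|$ converges for every $p\in\Gamma$, and $\{z^k\}$ is bounded.

Letting $k\to\infty$ in (3.10) now gives $r_k\to0$. Thus $s^k-t^k\to0$, and $t^k-w^k\to0$ by (3.8). Since also $w^k-z^k\to0$ and $\gamma_k\ge\epsilon$, we have

$$s^k-z^k\to0,\qquad Gz^k\to0. \tag{3.11}$$

Next, let $z^k\rightharpoonup(\bar x,\bar y)$ along a subsequence. Then $A\bar x=B\bar y$ by (3.11). Take $\bar\xi\in\partial c(\bar x)$. Definition 2.1 and the fact that the first component of $s^k$ lies in $C_k$ give

$$c(\bar x)\le c(x^k)+\langle\bar\xi,\bar x-x^k\rangle\le\|\xi^k\|\,\|s^k-z^k\|+\langle\bar\xi,\bar x-x^k\rangle.$$

The right side tends to $0$ along the subsequence, because $\{\xi^k\}$ is bounded. So $c(\bar x)\le0$, and in the same way $q(\bar y)\le0$. Every weak cluster point of $\{z^k\}$ therefore lies in $\Gamma$.

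Finally, let $p$ and $p'$ be weak cluster points. Both lie in $\Gamma$, so

$$2\langle z^k,p-p'\rangle=\|z^k-p'\|^2-\|z^k-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. The bounded sequence $\{z^k\}$ thus converges weakly to a point of $\Gamma$. $\square$

The second algorithm of [12] adds an averaging step.

**Algorithm 3.3.**

*Initialization:* Choose any $x^0,x^1\in H_1$ and $y^0,y^1\in H_2$.

*Iterative step:* For $k\ge1$, choose $\theta_k\ge0$, $\gamma_k>0$ and $\alpha_k\in(0,1]$. Form $u^k$ and $v^k$ as in (3.4), and compute

$$\begin{cases}x^{k+1}=(1-\alpha_k)u^k+\alpha_kP_{C_k}\big(u^k-\gamma_kA^*(Au^k-Bv^k)\big),\\ y^{k+1}=(1-\alpha_k)v^k+\alpha_kP_{Q_k}\big(v^k+\gamma_kB^*(Au^k-Bv^k)\big).\end{cases}$$

**Theorem 3.4.** *Under the standing assumptions, suppose that (3.5) and (3.6) hold and that $\alpha=\inf_k\alpha_k>0$. Then the sequence $\{(x^k,y^k)\}$ of Algorithm 3.3 converges weakly to a point of $\Gamma$. In particular, this holds under (3.7) with $\alpha>0$, which gives [12, Theorem 3.4].*

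*Proof.* Keep the notation of the preceding proof. The identity $z^{k+1}=s^k$ was used there only to pass from (3.9) to (3.10). Now $z^{k+1}=(1-\alpha_k)w^k+\alpha_ks^k$, so the convexity of $\|\cdot\|^2$ and (3.9) give

$$d_{k+1}^2\le(1-\alpha_k)\|w^k-p\|^2+\alpha_k\|s^k-p\|^2\le(d_k+e_k)^2-\alpha r_k.$$

This is (3.10) with $\alpha r_k$ in place of $r_k$. Hence $d_k$ converges and $r_k\to0$, and the rest of the proof applies unchanged. $\square$

**Remark 3.5.** The proofs do not use the bounds $\theta$ and $\delta$ in (3.7), or the terms $a_k^2$ and $b_k^2$. The case $\theta_k\equiv0$ needs no separate treatment. Moreover, $w^k$ may be any point with $\sum_k\|w^k-z^k\|<\infty$, provided that (3.6) holds at that point.

## 4. Examples

The following examples can be computed by hand. Take $H_1=H_2=H_3=\mathbb R$, $A=B=I$ and $c=q\equiv-1$. Then $C_k=Q_k=\mathbb R$ and $\Gamma=\{(x,x)\mid x\in\mathbb R\}$. When $u^k\ne v^k$, condition (3.6) reads $\epsilon\le\gamma_k\le1-\sigma$. We apply Algorithm 3.1.

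**Example 4.1.** Let $x^0=y^0=0$, $x^1=y^1=1$, $\gamma_k=1/2$ and $\theta_k=k/(k+1)$. Then (3.6) holds, and induction gives

$$x^k=y^k=1+\frac12+\dots+\frac1k\to\infty,$$

although $\theta_k(a_k+b_k)=2/(k+1)\to0$. So in Theorem 3.2, which does not assume $\sup_k\theta_k<1$, it is not enough that the terms of the series (3.5) tend to zero.

**Example 4.2.** Let $\theta_k=0$, $x^1=1$ and $y^1=0$, so that

$$x^{k+1}-y^{k+1}=(1-2\gamma_k)(x^k-y^k).$$

If $\gamma_k=1$, the iterates alternate between $(1,0)$ and $(0,1)$. Hence $\sigma=0$ cannot be allowed. If $\gamma_k=1/(2(k+1)^2)$, then $x^k-y^k=(k+1)/(2k)\to1/2$, so the iterates do not converge to a solution. Hence the condition $\gamma_k\ge\epsilon$ cannot be replaced by $\gamma_k>0$.
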